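\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Mean-Field Ridges and Logarithmic Change Point Information in Variable Infectivity Hawkes Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the productivity $\kappa(t)$ of a Hawkes process is attached to the parent event and the kernel is unknown, very many events can say little about a change. For any bounded productivity path that stays away from zero, an exact transformation rescales $\kappa(t)-1$ and preserves the mean intensity. For kernels of SEIR type, the information along this ridge is at most proportional to the length of the record, even through explosive regimes. For a single change, a second ridge moves the change time. We then study a change that interrupts exponential growth after $n$ events. We assume a smooth SEIR-type kernel with a spectral gap, a change time known to within a unit interval, and a post-change window that grows but is short relative to the record. The size and time of the change then have local minimax rate $(\log n)^{-1/2}$. We give the efficient information in closed form and attain it without knowing the kernel. Under the same conditions, if productivity is attached to the offspring instead, errors of order $n^{-1/3}$ and $n^{-1}$ are achievable up to logarithms.
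\end{abstract}

\section{Introduction}

A Hawkes process \cite{hawkes} describes an outbreak through a background rate, a kernel $g$ (the generation interval density), and a productivity $\kappa$. An intervention changes $\kappa$, and the basic statistical questions are when it did so and by how much. Productivity may be read at the time of the offspring (variable susceptibility) or of the parent (variable infectivity). These choices correspond to the instantaneous and case reproduction numbers of epidemiology \cite{fraser}.

Kresin, Baeumer and Phillips \cite{kbp} approach both questions through the mean intensity. For exponential kernels they derive a surrogate for Fisher information that grows with the background rate, and they argue that its main features are common to the two specifications. They leave open general kernels, and the likelihood ridges that couple decay rate, background, productivity and boundary state in explosive regimes. These open cases matter because interventions are often made during exponential growth, when the generation interval is poorly known.

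It is classical that a growth rate determines the reproduction number only if the generation interval is known \cite{britton,wl}. One might hope that the transient after a change supplies the missing information. In the closest work to ours, Sornette \cite{sornette} fits a variable infectivity model with an exponential kernel of rate $\beta$. He finds numerically a ridge along which $\beta(\kappa-1)$ is constant, and explains that only the lag structure of the clustering informs $\beta$. Herrera-Mar\'in \cite{herrera} shows that the event count overstates the information near criticality, with a known kernel and no change point. Semiparametric efficiency theory is available for stationary Hawkes processes \cite{dr}, and time-varying productivity has been treated under local stationarity \cite{dgl}. An older analogue of our rate is the offspring variance of a supercritical Galton--Watson process, for which the effective sample size is the number of generations \cite{heyde}. We know of no earlier optimal rate or efficiency bound for a change point in an explosive Hawkes process with unknown kernel.

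Our main contribution is to identify the ridges and to determine how much information lies along them. Under variable infectivity, the mean intensity never determines the scale of $\kappa(t)-1$, however many changes occur, as long as $\kappa$ stays away from zero (Theorem~\ref{thm:scale}). For a single change and an SEIR-type kernel, the mean response does not determine the change time either (Lemma~\ref{lem:ridge}). Both must be learned from fluctuations about the mean, which yield information in proportion to elapsed time.

Our main result makes this exact (Theorems~\ref{thm:lower} and~\ref{thm:upper}). Suppose the process grows at rate $\rho$ for a time $T$, producing $n$ events, and its productivity is then multiplied by $c\ne1$ at a time $\gamma\in(T,T+1)$. Suppose it is observed until $T+L$, where $(\log T)^2+2\le L=o(T)$. Under the shape, smoothness and spectral gap conditions of Assumption~\ref{ass}, an explicit estimator satisfies
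\[
\sqrt{\log n}\;(\hat c-c,\ \hat\gamma-\gamma)\ \Rightarrow\ \mathcal N(0,\rho\,\I^{-1}),
\]
with $\I$ given by \eqref{eq:info}, and no estimator has smaller local asymptotic minimax risk. To first order, all of this information accumulates before the change. Under variable susceptibility and the same conditions, the errors can be made polynomially small in $n$ (Proposition~\ref{prop:susc}). With an unknown kernel, the two specifications therefore pose very different inference problems.

Section~\ref{sec:model} gives the model and assumptions. Section~\ref{sec:mean} constructs the ridges. Section~\ref{sec:ident} proves the lower bounds in explosive regimes. Section~\ref{sec:est} constructs the efficient estimator and compares the two specifications.

\section{Model and standing assumptions}
\label{sec:model}

Let $N$ be a simple point process on $[0,\infty)$, let $g$ be a bounded probability density on $(0,\infty)$, and let $\kappa\ge0$ be bounded. The variable infectivity and variable susceptibility intensities are, respectively,
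\begin{align}
\lambda(t)&=m(t)+\sum_{t_i<t}\kappa(t_i)g(t-t_i),\label{eq:inf}\\
\lambda(t)&=m(t)+\kappa(t)\sum_{t_i<t}g(t-t_i).\label{eq:susc}
\end{align}
The forcing $m$ is deterministic, bounded, and bounded away from zero. It consists of the background rate $\lambda_0$ and any carry-over from before time $0$. We use \eqref{eq:inf} except in Section~\ref{sec:susc}. Write $dM=dN-\lambda\,dt$.

Functions vanish on the negative axis unless shifted there, and are identified with the measures they define. We write $(u*dN)(t)=\int_{[0,t)}u(t-s)\,dN(s)$, $\delta$ for the unit mass at zero, $S_\varepsilon u=u(\cdot-\varepsilon)$, $\dot u$ for the derivative, and $\Lap u$ for the Laplace transform. The norm of a random variable is $\|\cdot\|_{L^p}$. Constants $C$ may change from line to line.

In the single-change model, $\kappa=\kappa_1$ on $[0,\gamma]$ and $\kappa=\kappa_2$ afterwards, with $\kappa_1,\kappa_2$ positive and distinct. Put
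\[
c=\kappa_2/\kappa_1,\quad r=1-1/c,\quad\theta=(c,\gamma),\quad h=\kappa_1g,\quad k=ch,\quad H=\Lap h.
\]
The resolvents before and after the change are $\Psi=\sum_{j\ge1}h^{*j}$ and $\psi=\sum_{j\ge1}k^{*j}$.

\begin{assumption}[Kernel conditions]\label{ass}
Each result specifies which of the following it uses.
\begin{enumerate}
\item[(A1)] \emph{SEIR type.} For some $\beta>0$, $e^{\beta s}g(s)$ is nondecreasing, and $e^{\beta s/2}g(s)$ is bounded and integrable.
\item[(A2)] \emph{Smoothness.} $g$ is absolutely continuous on $\R$, and $\dot g$ has bounded variation with $\int e^{\beta s/2}|d\dot g|(s)<\infty$.
\item[(A3)] \emph{Spectral gap.} $\kappa_1>1$, and the positive root $\rho$ of $H(z)=1$ is its only root with $\operatorname{Re}z\ge\rho/2$.
\end{enumerate}
\end{assumption}

Condition (A1) holds when the generation interval is an exponential time of rate $\beta$ plus an independent delay with an exponential moment of order $\beta/2$. The threshold $\rho/2$ in (A3) is the usual one for branching fluctuations \cite{ikm}. Gamma kernels with rate $\beta$ and shape $j\in[2,6]$ satisfy all three conditions for every $\kappa_1>1$, since any other root in the right half-plane has $\operatorname{Re}(1+z/\beta)\le\kappa_1^{1/j}/2<1+\rho/(2\beta)$. Exponential kernels satisfy (A1) and, if $\kappa_1>1$, (A3).

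Under (A1) we use the norm
\[
\tn u=\|e^{\beta s/2}u\|_1+\|e^{\beta s/2}u\|_2,\qquad\tn{u*v}\le\tn u\,\tn v.
\]
The function $g-e^{-\beta\varepsilon}S_\varepsilon g$ is nonnegative, with bounded weighted supremum and weighted integral $O(\varepsilon)$. Hence $\tn{S_\varepsilon g-g}=O(\sqrt\varepsilon)$ as $\varepsilon\downarrow0$. Under (A2), the same interpolation between integral and supremum gives
\begin{equation}\label{eq:taylor}
\tn{S_\varepsilon g-g+\varepsilon\dot g}=O(|\varepsilon|^{3/2}),\qquad\varepsilon\to0.
\end{equation}

We use three standard facts about predictable integrands. Kunita's inequality \cite[Theorem 4.4.23]{applebaum} states that, for $p\ge2$,
\begin{equation}\label{eq:kunita}
\E\Big|\int f\,dM\Big|^p\le C_p\,\E\Big(\int f^2\lambda\,dt\Big)^{p/2}+C_p\,\E\int|f|^p\lambda\,dt.
\end{equation}
The other two are in \cite[Section II.5]{abgk}, with limits taken in probability. By Lenglart's inequality, $\int f_T^2\lambda\to0$ implies $\int f_T\,dM\to0$ and $\int f_T^2\,dN\to0$. By Rebolledo's theorem, if $\int f_T^2\lambda\to s^2$ and $\int f_T^4\lambda\to0$, then $\int f_T\,dM\Rightarrow\mathcal N(0,s^2)$, $\int f_T^2\,dN\to s^2$, and $\max_i|f_T(t_i)|\to0$.

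\section{Mean dynamics and ridges}
\label{sec:mean}

Two models with the same mean intensity differ only in how they respond to noise. We quantify this with the Kullback--Leibler divergence on $[0,T]$. For intensities $\lambda,\lambda'$ evaluated on the same path,
\begin{equation}\label{eq:KL}
\KL(\PP,\PP')=\E\int_0^T\Big(\lambda\log\frac{\lambda}{\lambda'}-\lambda+\lambda'\Big)dt\le\E\int_0^T\frac{(\lambda-\lambda')^2}{\lambda'}\,dt.
\end{equation}
The next lemma controls the random denominator without any stability condition.

\begin{lemma}[Self-normalisation]\label{lem:self}
If $e^{\beta t}\lambda(t)$ is nondecreasing on every path, then for every deterministic locally bounded $f$,
\[
\E\,\frac{(f*dM)(t)^2}{\lambda(t)}\le9\int_0^tf(s)^2e^{\beta s}\,ds.
\]
The hypothesis holds under (A1) if $e^{\beta t}m(t)$ is nondecreasing.
\end{lemma}

\begin{proof}
Fix $t$. The process $w(s)=\{\lambda(s)e^{-\beta(t-s)}\}^{1/2}$ is predictable and nondecreasing. The martingale $U(s)=\int_0^sf(t-v)w(v)^{-1}dM(v)$ has $\E U(t-)^2=\int_0^tf(s)^2e^{\beta s}ds$. Pathwise,
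\[
(f*dM)(t)=\int_{[0,t)}w\,dU=\int_0^{w(t)}\Big(\int_{\{s<t:\,w(s)>v\}}dU(s)\Big)dv.
\]
The inner domain is an interval ending at $t$. Hence the left side has modulus at most $\lambda(t)^{1/2}\{|U(t-)|+\sup_{s<t}|U(s)|\}$, and Doob's inequality gives the bound. The last assertion is immediate from \eqref{eq:inf}.
\end{proof}

\subsection{A ridge for every productivity path}

For $0<a<1$ put $\nu_a=\sum_{j\ge1}(1-a)^jg^{*j}$ and
\begin{equation}\label{eq:scale}
g_a=\frac{a}{1-a}\,\nu_a,\qquad\kappa_a(t)=1+\frac{\kappa(t)-1}{a},\qquad m_a=m+\nu_a*m.
\end{equation}
Thus $g_a$ is the density of a geometric sum of generation intervals, as in R\'enyi's thinning of a renewal process \cite{renyi}. In the next theorem $\kappa$ may be any bounded predictable functional of the history, which allows feedback and depletion of susceptibles.

\begin{theorem}[Scaling ridge]\label{thm:scale}
Suppose $\kappa\ge1-a$, and let $\lambda_a$ and $\PP_a$ be the intensity and law given by \eqref{eq:inf} with parameters \eqref{eq:scale}. On every path,
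\begin{equation}\label{eq:innov}
\lambda-\lambda_a=\nu_a*dM.
\end{equation}
If $\kappa$ is deterministic, the two models have the same mean intensity. Moreover:
\begin{enumerate}
\item[(i)] If $\kappa\le\bar\kappa<1$, then
\[
\KL(\PP,\PP_a)\le\frac{\sup m}{\inf m}\,\frac{\|g\|_2^2}{a^2(1-\bar\kappa)}\,(1-a)^2\,T.
\]
\item[(ii)] If (A1) holds, $e^{\beta t}m(t)$ is nondecreasing, $\kappa\ge2(1-a)$, and $(1-a)\tn g\le1/2$, then, however large $\kappa$ and $m$ are,
\[
\KL(\PP,\PP_a)\le72\,\tn g^2(1-a)^2\,T.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The measure $D=\delta+\nu_a$ is the inverse of $\delta-(1-a)g$. Hence $g_a=aD*g$ and $\delta-g_a=D*(\delta-g)$. It follows that
\[
dN-\lambda_a\,dt=D*\big\{(\delta-g)*dN-m-g*((\kappa-1)\,dN)\big\}=D*dM,
\]
which is \eqref{eq:innov}. For deterministic $\kappa$, taking expectations shows that $\bar\lambda=\E\lambda$ solves $\bar\lambda=m_a+g_a*(\kappa_a\bar\lambda)$. The unique solution of this Volterra equation is the mean intensity under $\PP_a$.

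For (i), insert $\lambda_a\ge\inf m$, $\E\lambda\le\sup m/(1-\bar\kappa)$ and $\|\nu_a\|_2\le(1-a)\|g\|_2/a$ into \eqref{eq:KL}. For (ii), the inequalities $g_a\ge ag$ and $a\kappa_a\ge\kappa/2$ give $\lambda_a\ge\lambda/2$. By Lemma~\ref{lem:self}, \eqref{eq:KL} is then at most $18T\tn{\nu_a}^2$, and $\tn{\nu_a}\le2(1-a)\tn g$.
\end{proof}

\begin{remark}[Background and boundary state]\label{rem:boundary}
A steady past with mean intensity $\Lambda$ and productivity $\kappa_0<1$ gives the mean-field forcing $m(t)=\Lambda(1-\kappa_0\int_0^tg)$, whose background rate is $\lambda_0=\Lambda(1-\kappa_0)$. Under (A1), $e^{\beta t}m(t)$ is nondecreasing. If $\kappa_0\ge1-a$, the identities in the proof show that $m_a$ has the same form, with the same $\Lambda$ and background $\lambda_0/a$. If $g$ is exponential with rate $\beta$, then $g_a$ is exponential with rate $a\beta$, and the ridge is
\[
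(\beta,\ \lambda_0,\ \kappa(t)-1)\longmapsto(a\beta,\ \lambda_0/a,\ (\kappa(t)-1)/a).
\]
This is the hyperbola observed in \cite{sornette}, and it gives an exact form to the coupling raised in \cite{kbp}. By Pinsker's inequality, relative changes of order $o(T^{-1/2})$ in $\kappa-1$ are undetectable, uniformly in $\Lambda$. Under variable infectivity, the growth of level information with $\lambda_0$ is therefore lost once the decay rate is unknown.
\end{remark}

\subsection{A second ridge for the change time}

Consider a single change, and put $dN^\circ=(\delta+\Psi)*(m+dM)$. By \eqref{eq:inf}, the difference $dN-dN^\circ$ vanishes up to time $\gamma$, and its convolution with $\delta-k$ is $rk*(\1_{>\gamma}\,dN^\circ)$. Therefore
\begin{equation}\label{eq:response}
dN=dN^\circ+r\psi*(\1_{>\gamma}\,dN^\circ).
\end{equation}
Let $\rho=0$ if $\kappa_1<1$, and let $\rho$ be the growth rate if $\kappa_1>1$. When $dN^\circ$ is replaced by a multiple of $e^{\rho t}dt$, the change multiplies it by the profile
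\begin{equation}\label{eq:profile}
\Phi(t)=1+r\int_0^{(t-\gamma)_+}e^{-\rho s}\psi(s)\,ds.
\end{equation}

We ask which other models have this profile. For a candidate $\theta'=(c',\gamma')$, put $r'=1-1/c'$, $\varepsilon=\gamma-\gamma'$ and $b=(r/r')e^{\rho\varepsilon}$. Differentiating \eqref{eq:profile} shows that the only possible resolvent and kernels are given by
\begin{equation}\label{eq:candidate}
\begin{gathered}
\psi_{\theta'}(s)=e^{\rho s}\dot\Phi(\gamma'+s)/r'=b\,\psi(s-\varepsilon)\quad(s>0),\\
k_{\theta'}+k_{\theta'}*\psi_{\theta'}=\psi_{\theta'},\qquad h_{\theta'}=k_{\theta'}/c'.
\end{gathered}
\end{equation}
These functions are defined for every $\theta'$ with $c'\in(0,\infty)\setminus\{1\}$, but they may be signed. Set
\[
\xi=k-(\delta-k)*\psi_{\theta'},\qquad\nu=\sum_{j\ge1}\xi^{*j},\qquad D=\delta+\nu.
\]
Since $(\delta-k)*(\delta+\psi_{\theta'})=\delta-\xi$, we have
\begin{equation}\label{eq:kD}
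\delta-k_{\theta'}=D*(\delta-k),\qquad k_{\theta'}-k=-(\delta-k)*\nu.
\end{equation}

The candidates are valid Hawkes kernels in the directions
\[
\mathcal C=\Big\{x\in\R^2:\ x_2\le0,\ \ \frac{x_1}{c(c-1)}>(\rho+\beta)|x_2|\Big\},
\]
which form a cone with nonempty interior. For $x\in\mathcal C$, let $\omega(\tau)=\tau$ if (A2) holds or $x_2=0$, and let $\omega(\tau)=\sqrt\tau$ otherwise.

\begin{lemma}[Two-parameter ridge]\label{lem:ridge}
Assume (A1). Fix $x\in\mathcal C$ and let $\theta'=\theta+\tau x$, with $\tau>0$ small and $\gamma'\ge0$.
\begin{enumerate}
\item[(i)] The kernel $h_{\theta'}$ is nonnegative and vanishes on $[0,\varepsilon]$, and $\tn\nu+\tn{h_{\theta'}-h}\le C\omega(\tau)$. The new model inherits each of (A1)--(A3) that holds, with the same $\beta$ and $\rho$.
\item[(ii)] Let $\lambda'$ be its intensity with forcing $m'$, and put $q=D*k$. On every path,
\begin{equation}\label{eq:pathwise}
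\lambda(t)-\lambda'(t)=(D*m-m')(t)+(\nu*dM)(t)+r\int\Gamma_t\,dN,
\end{equation}
where $\Gamma_t(s)=e^{\rho\varepsilon}q(t-s-\varepsilon)\1_{s\le\gamma'}-q(t-s)\1_{s\le\gamma}$. For all $s\in\R$,
\begin{equation}\label{eq:Gamma}
\int e^{\beta(t-s)}\Gamma_t(s)^2\,dt\le C\omega(\tau)^2+C\1_{\gamma'<s\le\gamma}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Here $\varepsilon\ge0$, so $\xi=k-bS_\varepsilon k$ and $k_{\theta'}=bD*S_\varepsilon k$. Also
\begin{equation}\label{eq:b}
\log b=-\frac{c'-c}{c(c-1)}+\rho\varepsilon+O(|c'-c|^2),
\end{equation}
so the cone condition gives $b\le e^{-\beta\varepsilon}$. By (A1), $\xi\ge0$, and hence $D\ge0$ and $h_{\theta'}\ge0$. The norm bounds follow from $\tn\xi\le C\omega(\tau)$ and \eqref{eq:kD}. Shifting to the right and convolving with $D$ preserve (A1) and (A2).

Using $h_{\theta'}=k_{\theta'}-r'k_{\theta'}$ and $r'b=re^{\rho\varepsilon}$, we obtain
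\begin{equation}\label{eq:hD}
\delta-h_{\theta'}=D*\{\delta-h+r(e^{\rho\varepsilon}S_\varepsilon k-k)\}.
\end{equation}
Under (A3), the transform of the right side vanishes at $\rho$. Since $\Lap h_{\theta'}\to H$ uniformly on $\operatorname{Re}z\ge0$, Rouch\'e's theorem excludes other roots with $\operatorname{Re}z\ge\rho/2$.

For (ii), write the two innovations as
\begin{align*}
dM&=(\delta-k)*dN+rk*(\1_{\le\gamma}\,dN)-m,\\
dN-\lambda'dt&=D*\{(\delta-k)*dN+re^{\rho\varepsilon}S_\varepsilon k*(\1_{\le\gamma'}\,dN)\}-m'.
\end{align*}
Eliminating $(\delta-k)*dN$ gives \eqref{eq:pathwise}. Finally, \eqref{eq:Gamma} follows from $\tn q\le C$ and $\tn{e^{\rho\varepsilon}S_\varepsilon q-q}\le C\omega(\tau)$.
\end{proof}

\begin{proposition}[Subcritical change time]\label{prop:sub}
In Lemma~\ref{lem:ridge}, let $\kappa_1,\kappa_2<1$, $m(t)=\Lambda(1-\int_0^th)$ and $m'(t)=\Lambda(1-\int_0^th_{\theta'})$. The two models have the same mean intensity, and on $[0,T]$ with $T>\gamma$,
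\[
\KL(\PP,\PP')\le C\{T\omega(\tau)^2+\tau\},
\]
where $C$ does not depend on $\Lambda$, $\gamma$ or $T$.
\end{proposition}

\begin{proof}
Integrating \eqref{eq:hD} with $\rho=0$ gives $m'=D*m+r\Lambda\int_0^\infty\Gamma_t(s)\,ds$. Hence
\[
\lambda-\lambda'=\nu*dM+r\int_0^\gamma\Gamma_t(s)\,(dN(s)-\Lambda\,ds).
\]
On $[0,\gamma]$ we have $dN-\Lambda\,ds=(\delta+\Psi)*dM$, with $\Psi$ integrable. Thus $\lambda-\lambda'$ is centred, and the means agree as in Theorem~\ref{thm:scale}. Since $\E\lambda\le C\Lambda$, its variance is at most $C\Lambda(\|\nu\|_2^2+\int_0^\gamma\Gamma_t^2)$. Now use $\lambda'\ge\Lambda(1-\int h_{\theta'})\ge\Lambda/C$, together with \eqref{eq:KL} and \eqref{eq:Gamma}.
\end{proof}

Thus shifts of the change time of order $o(T^{-1})$ are undetectable for any background rate. Under (A2), so are shifts of order $o(T^{-1/2})$.

\section{Identifiability in explosive regimes}
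\label{sec:ident}

From now on we assume (A1) and (A3), and take $m\equiv\lambda_0$. The change occurs at $\gamma=T+\gamma_0$, and the process is observed on $[0,T+L]$ with $L=L_T\ge1$. The parameters $\lambda_0,h,c$ and $\gamma_0\in(0,1)$ are fixed as $T\to\infty$. We construct all processes by thinning one Poisson measure, so that up to time $\gamma$ they agree with the process without a change. Put
\[
y(t)=e^{-\rho t}\lambda(t),\quad\|u\|_\rho^2=\int_0^\infty u(s)^2e^{-\rho s}ds,\quad\ell=(\log T)^2,\quad J=[\sqrt T,\,T-\sqrt T].
\]
We write $O(T^{-\infty})$ for a term smaller than every power of $T^{-1}$.

\subsection{Growth and fluctuations}

The following description of supercritical growth is classical in nature. We prove the form needed here.

\begin{lemma}[Growth]\label{lem:growth}
There is $\sigma\in(0,\rho/2)$ such that $\Psi(s)=\mu^{-1}e^{\rho s}+R(s)$, with $\mu=-\dot H(\rho)$ and $|R(s)|\le Ce^{\sigma s}$. For the process without a change, $y(t)$ converges almost surely to a variable $W>0$ with finite moments of all orders, and $\|y(t)-W\|_{L^p}\le C_pe^{-\rho t/2}$ for every $p$.
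\end{lemma}

\begin{proof}
Since $H(z)\to0$ as $|z|\to\infty$ in the right half-plane, (A3) extends to $\operatorname{Re}z\ge\sigma$ for some $\sigma\in(0,\rho/2)$. The transform $H^2/(1-H)$ of $\Psi-h$ is integrable on vertical lines avoiding its poles, because $h\in L^2$. Moving the inversion contour to $\operatorname{Re}z=\sigma$ gives the decomposition. Consequently
\begin{equation}\label{eq:decomp}
\begin{gathered}
dN^\circ=\{e^{\rho t}W_t+\lambda_0+R*(\lambda_0+dM)\}\,dt+dM,\\
W_t=\mu^{-1}\int_{[0,t)}e^{-\rho s}(\lambda_0\,ds+dM(s)).
\end{gathered}
\end{equation}
Without a change, the expression in braces is $\lambda(t)$, and $\E y(t)$ is bounded. Apply \eqref{eq:kunita} to $f(s)=e^{-\rho t}\Psi(t-s)\le Ce^{-\rho s}$, successively with $p=2,4,8,\dots$. This bounds all moments of $y$. A further application gives a limit $W$ with $\|W_t-W\|_{L^p}\le Ce^{-\rho t/2}$, and also $\|(R*dM)(t)\|_{L^p}\le Ce^{\rho t/2}$. This proves the rate.

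The Borel--Cantelli lemma gives almost sure convergence along each lattice, and monotonicity of $e^{\beta t}\lambda(t)$ extends it to all $t$. For positivity, use the cluster representation \cite{ho}. By the same argument, the normalised intensities of the immigrants' clusters have independent, identically distributed limits with mean $1/\mu$. At least one of these is positive, so $W>0$.
\end{proof}

In particular $\inf_ty(t)>0$ without a change, and $n=N(0,T]$ satisfies $ne^{-\rho T}\to W/\rho$.

Let $u$ be bounded with $\Lap u(\rho)=0$. Such a kernel perturbation does not excite the growing mode, because
\[
\phi_u(s):=(u+\Psi*u)(s)=u(s)+(R*u)(s)-\mu^{-1}\int_s^\infty e^{\rho(s-v)}u(v)\,dv.
\]
This formula, Young's inequality and the identity $u=\phi_u-h*\phi_u$ give
\begin{equation}\label{eq:phi}
|\phi_u(s)|\le C\|u\|_\infty e^{\sigma s},\qquad C^{-1}\|u\|_\rho\le\|\phi_u\|_\rho\le C\|u\|_\rho.
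\end{equation}
For $t\le\gamma$,
\begin{equation}\label{eq:X}
e^{-\rho t/2}(u*dN)(t)=X_u(t)+\lambda_0e^{-\rho t/2}\int_0^t\phi_u,\qquad X_u(t)=e^{-\rho t/2}(\phi_u*dM)(t).
\end{equation}
Here $\E X_u(t)^2\le C\|u\|_\rho^2$. The deterministic term has $L^2(dt)$ norm at most $C\|u\|_\rho$. It is also bounded by $C\|u\|_\infty e^{-\alpha t}$, where $\alpha=\min(\rho/2-\sigma,\rho/8)$. Define
\[
A(u)=\int_JX_u(t)^2\,dt,\qquad B(u)=\int_JX_u(t)e^{-\rho t/2}\,dM(t).
\]

\begin{lemma}[Fluctuations]\label{lem:fluct}
Fix $p$ and $C_0$. Uniformly over deterministic $u$ with $\Lap u(\rho)=0$ and $\|u\|_\infty\le e^{C_0\ell}$,
\begin{align*}
\sup_{t\in J}\|X_u(t)\|_{L^p}+T^{-1/2}\|B(u)\|_{L^p}&\le C\|u\|_\rho+O(T^{-\infty}),\\
\big\|A(u)-WT\|\phi_u\|_\rho^2\big\|_{L^p}&\le C\ell\sqrt T\,\|u\|_\rho^2+O(T^{-\infty}).
\end{align*}
\end{lemma}

\begin{proof}
Take $p\ge4$ and put $dY=e^{-\rho t/2}dM$. By \eqref{eq:kunita}, the inequalities of H\"older and Minkowski, and the moment bounds on $y$,
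\begin{equation}\label{eq:star}
\Big\|\int f\,dY\Big\|_{L^p}\le C\Big(\int\|f(s)\|_{L^{2p}}^2\,ds\Big)^{1/2}+C\sup_se^{-\rho s/8}\|f(s)\|_{L^{2p}}.
\end{equation}
Let $\tilde\phi(s)=e^{-\rho s/2}\phi_u(s)$ and $X(t,s)=\int_{[0,s)}\tilde\phi(t-v)\,dY(v)$. Write $o_T$ for terms of order $e^{C\ell-\alpha\ell^2}$. Since $|\tilde\phi(s)|\le Ce^{C_0\ell-\alpha s}$, for $t\in J$ and $s\le t$ we have
\[
\|X(t,s)\|_{L^p}\le C\|u\|_\rho+o_T,\qquad\|\tilde\phi\|_1\le C\ell\|u\|_\rho+o_T.
\]
The second bound comes from splitting the integral at $\ell^2$. The first bound, valid for every $p$, and another use of \eqref{eq:star} control $X_u$ and $B(u)$.

Put $w(s)=\int_J\tilde\phi(t-s)^2dt\le\|\phi_u\|_\rho^2$. It\^o's formula and Fubini's theorem give
\[
A(u)=\int_0^Tw(s)e^{-\rho s}dN(s)+2\int_0^T\Big\{\int_{J\cap(s,\infty)}\tilde\phi(t-s)X(t,s)\,dt\Big\}dY(s).
\]
By \eqref{eq:star}, the second term has norm at most $C\ell\sqrt T\|u\|_\rho^2+o_T$. In the first term write
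\[
e^{-\rho s}dN=W\,ds+(y-W)\,ds+e^{-\rho s/2}dY.
\]
The last two parts contribute $O(\|u\|_\rho^2)$ in $L^p$. Finally, $\int_0^Tw=(T-2\sqrt T)\|\phi_u\|_\rho^2+o_T$.
\end{proof}

\subsection{Information along the ridge}

\begin{lemma}[Tangent directions]\label{lem:tangent}
Assume also (A2). Let $\eta=(\eta_c,\eta_\gamma)$ be the pair of bounded functions with
\[
\Lap\eta_c=-\frac{H(1-H)}{c-1},\qquad\Lap\eta_\gamma=(z-\rho)H(1-cH).
\]
Then $\Lap\eta(\rho)=0$, and as $\theta'\to\theta$ from any direction,
\[
\tn{h_{\theta'}-h-(\theta'-\theta)\cdot\eta}=O(|\theta'-\theta|^{3/2}).
\]
\end{lemma}

\begin{proof}
Put $\psi^0=\psi\1_{[0,-\varepsilon]}$ if $\varepsilon<0$, and $\psi^0=0$ otherwise. Then $\psi_{\theta'}=bS_\varepsilon(\psi-\psi^0)$, so
\[
\xi=k-bS_\varepsilon k+bS_\varepsilon\{(\delta-k)*\psi^0\}.
\]
By (A2), $\psi(s)=O(s)$ at zero, and hence $\tn{\psi^0}=O(|\varepsilon|^{3/2})$. By \eqref{eq:taylor} and \eqref{eq:b},
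\[
\xi=\frac{c'-c}{c(c-1)}\,k+\varepsilon(\dot k-\rho k)+O(|\theta'-\theta|^{3/2})
\]
in the norm $\tn\cdot$. Substitute this and $\nu=\xi+O(\tn\xi^2)$ into $h_{\theta'}=\{k-(\delta-k)*\nu\}/c'$. The linear term is $(c'-c)\eta_c-\varepsilon\eta_\gamma$.
\end{proof}

Put $\phi=(\phi_{\eta_c},\phi_{\eta_\gamma})^\top$ and define
\begin{equation}\label{eq:info}
\I=\int_0^\infty\phi(s)\phi(s)^\top e^{-\rho s}\,ds,\qquad
\Lap\phi=\Big(\frac{H}{1-c},\ \frac{(z-\rho)H(1-cH)}{1-H}\Big)^{\!\top}.
\end{equation}
The ratio of the second transform to the first is unbounded as $z\to\infty$, so $\I$ is positive definite. It depends on neither $\lambda_0$ nor $W$. The corresponding score is
\[
\Delta_T=T^{-1/2}\int_J\frac{(\phi*dM)(t)}{\lambda(t)}\,dM(t).
\]
For $x\in\mathcal C$, let $\PP_{\tau x}$ be the law on $[0,T+L]$ with background $\lambda_0$, parameter $\theta'=\theta+\tau x$ and pre-change kernel $h_{\theta'}$.

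\begin{theorem}[Lower bounds]\label{thm:lower}
Assume (A1) and (A3).
\begin{enumerate}
\item[(i)] For any window $L$ and any $x\in\mathcal C$, if $(T+L)\,\omega(\tau_T)^2\to0$, then the total variation distance between $\PP$ and $\PP_{\tau_Tx}$ tends to zero.
\item[(ii)] Assume also (A2) and $L=o(T)$. Then $\Delta_T\Rightarrow\mathcal N(0,\I)$ and, for every $x\in\mathcal C$,
\[
\log\frac{d\PP_{x/\sqrt T}}{d\PP}=x^\top\Delta_T-\tfrac12x^\top\I x+o_\PP(1).
\]
Let $\varpi$ be a bounded continuous loss with convex symmetric sublevel sets, and let $G\sim\mathcal N(0,\I^{-1})$. Every sequence of estimators $\tilde\theta$ satisfies
\begin{equation}\label{eq:minimax}
\sup_{\mathcal X\subset\mathcal C\text{ finite}}\ \liminf_{T\to\infty}\ \max_{x\in\mathcal X}\ \E_{x/\sqrt T}\,\varpi\big(\sqrt T(\tilde\theta-\theta)-x\big)\ \ge\ \E\,\varpi(G).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
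Put $\zeta=(\lambda'-\lambda)/\lambda$. The log-likelihood ratio is
\begin{equation}\label{eq:LR}
\int\zeta\,dM+\int\{\log(1+\zeta)-\zeta\}\,dN.
\end{equation}

\emph{Before the change.} Since $h_{\theta'}$ vanishes on $[0,\varepsilon]$, we have $\lambda'-\lambda=u*dN$ on $[0,\gamma]$, where $u=h_{\theta'}-h$ and $\Lap u(\rho)=0$. By \eqref{eq:X} and $\inf y>0$,
\[
\int_0^\gamma\zeta^2\lambda\,dt=O_\PP(T\omega(\tau)^2).
\]

\emph{After the change.} Use \eqref{eq:pathwise} with $m=m'=\lambda_0$. Its first term is at most $\lambda_0\|\nu\|_1$, and Lemma~\ref{lem:self} controls the second. Together they contribute $O_\PP(L\omega(\tau)^2)$ to $\int\zeta^2\lambda$.

For the third term, note that $\int_{-\infty}^\gamma\Gamma_t(s)e^{\rho s}ds=0$. Setting $\lambda(s)=0$ for $s<0$, we get
\[
\int\Gamma_t\,dN=\int\Gamma_t\,dM+\int_{-\infty}^\gamma\Gamma_t(s)\{\lambda(s)-We^{\rho s}\}\,ds.
\]
The expression in braces has $L^2$ norm at most $Ce^{\rho s/2}$ for all $s\le\gamma$. By the Cauchy--Schwarz inequality,
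\[
\E\Big(\int\Gamma_t\,dN\Big)^2\le Ce^{\rho\gamma}\int_{-\infty}^\gamma\Gamma_t(s)^2e^{-\rho(\gamma-s)/2}\,ds.
\]
Also $1/\lambda(t)\le y(\gamma)^{-1}e^{-\rho\gamma}e^{\beta(t-\gamma)}$ for $t\ge\gamma$. Integrating in $t$ and applying \eqref{eq:Gamma} yields
\begin{equation}\label{eq:post}
\int_\gamma^{T+L}\zeta^2\lambda\,dt=O_\PP(L\omega(\tau)^2+\tau).
\end{equation}

In case (i) we therefore have $\int\zeta^2\lambda\to0$. Lenglart's inequality shows that \eqref{eq:LR} tends to zero in probability, and Scheff\'e's lemma proves (i).

For (ii), take $\tau=T^{-1/2}$ and
\[
f_T(t)=T^{-1/2}\1_J(t)X_{x\cdot\eta}(t)e^{-\rho t/2}/y(t),
\]
so that $\int f_T\,dM=x^\top\Delta_T$. Then $\int(\zeta-f_T)^2\lambda\to0$. On $J$ this follows from \eqref{eq:X} and Lemma~\ref{lem:tangent}. On $[0,\gamma]\setminus J$, which has length $O(\sqrt T)$, it follows from \eqref{eq:X}. After $\gamma$ it follows from \eqref{eq:post}. By Lemmas~\ref{lem:growth} and~\ref{lem:fluct}, for every $x\in\R^2$,
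\[
\int f_T^2\lambda=\frac1T\int_J\frac{X_{x\cdot\eta}^2}{y}\to x^\top\I x,\qquad
\int f_T^4\lambda=\frac1{T^2}\int_J\frac{X_{x\cdot\eta}^4\,e^{-\rho t}}{y^3}\to0.
\]
Rebolledo's theorem gives the limit of $\Delta_T$. With Lenglart's inequality it also gives $\int\zeta^2dN\to x^\top\I x$ and $\max_i|\zeta(t_i)|\to0$. Expanding the logarithm in \eqref{eq:LR} proves the likelihood expansion.

For finite $\mathcal X\subset\mathcal C$, the experiments thus converge to the Gaussian shift $\{\mathcal N(x,\I^{-1}):x\in\mathcal X\}$. By the H\'ajek--Le Cam minimax theorem \cite{ly,vdv}, the limit inferior in \eqref{eq:minimax} is at least the minimax risk of this shift. The supremum of these risks over all finite subsets of $\R^2$ is $\E\varpi(G)$. The risks are translation invariant, and every finite set has a translate in $\mathcal C$. This proves \eqref{eq:minimax}.
\end{proof}

If $g$ is exponential and $x_2=0$, then $h_{\theta'}$ is again exponential. Part (i) therefore limits the accuracy of $c$ to order $(T+L)^{-1/2}$ even within the exponential family, with $\gamma$ and $\lambda_0$ known.

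\section{Estimation and change point localisation}
\label{sec:est}

The lower bound suggests a division of labour. The events near the change determine $\Phi$ almost exactly, and by \eqref{eq:candidate} this reduces the unknown kernel to a two-parameter family. The earlier fluctuations then select a member of that family.

\subsection{An efficient estimator}

Suppose $c$ lies in the interior of a known compact set $\mathcal U\subset(0,\infty)\setminus\{1\}$. Let $\mathcal G=(\mathcal U\times[T,T+1])\cap T^{-1}\mathbb Z^2$. Fix a smooth probability density $K$ supported on $[-1,1]$, and put $K_T(s)=e^{\ell^2}K(e^{\ell^2}s)$. First compute
\begin{gather*}
\hat\rho=\log\frac{N(T-1,T]}{N(T-2,T-1]},\qquad\hat\Lambda=\int_{T-1}^Te^{-\hat\rho(s-T)}\,dN(s),\\
\hat F(t)=\hat\Lambda^{-1}\int\dot K_T(t-s)e^{-\hat\rho(s-T)}\,dN(s).
\end{gather*}
For each $\theta'\in\mathcal G$, solve \eqref{eq:candidate} on $[0,\ell]$ with $(\hat\rho,\hat F)$ in place of $(\rho,\dot\Phi)$. Extend the resulting estimate of $h_{\theta'}$ by zero, and add a multiple of $\1_{[0,1]}$ so that its Laplace transform at $\hat\rho$ equals one. Call the result $\hat v_{\theta'}$. Finally, let $\hat\theta$ minimise over $\mathcal G$ the weighted least squares contrast
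\begin{equation}\label{eq:contrast}
\int_Je^{-\hat\rho t}\big\{(\hat v_{\theta'}*dN)(t)^2\,dt-2(\hat v_{\theta'}*dN)(t)\,dN(t)\big\}.
\end{equation}
Ties and undefined quantities may be resolved arbitrarily. The procedure uses no knowledge of $\lambda_0$, $\kappa_1$, $g$ or $\beta$.

\begin{theorem}[Efficiency]\label{thm:upper}
Assume (A1)--(A3), $c\in\operatorname{int}\mathcal U$, and $L\ge(\log T)^2+2$. Then
\[
\sqrt T(\hat\theta-\theta)=\I^{-1}\Delta_T+o_\PP(1),\qquad
\sqrt{\log n}\,(\hat\theta-\theta)\Rightarrow\mathcal N(0,\rho\,\I^{-1}).
\]
For every $x\in\mathcal C$, $\sqrt T(\hat\theta-\theta)-x\Rightarrow\mathcal N(0,\I^{-1})$ under $\PP_{x/\sqrt T}$. If $L=o(T)$, then $\hat\theta$ attains equality in \eqref{eq:minimax}.
\end{theorem}

\begin{proof}
The estimator uses no data after $T+\ell+2$, so we may take $L=\ell+2$. Write $\epsilon_T=e^{-\rho T/2+C\ell^2}$, where $C$ may increase during the proof. Let $\|\cdot\|_{BV}$ denote the supremum norm plus the total variation.

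\emph{Step 1: recovering the ridge.} By \eqref{eq:response}, $\E\lambda(t)\le Ce^{\rho t+C\ell}$ on the observation window. Apply Doob's inequality to $M$ in \eqref{eq:decomp}, and second moment bounds to the other terms. This shows that the primitive of $dN^\circ-W_Te^{\rho t}dt$, started at $T-2$, is uniformly $O_\PP(e^{\rho T/2+C\ell})$. Since $\psi(s)\le Ce^{Cs}$, \eqref{eq:response} gives
\[
\sup_{T-2\le t\le T+L}\Big|N(T-2,t]-W_T\int_{T-2}^te^{\rho s}\Phi(s)\,ds\Big|=O_\PP(e^{\rho T/2+C\ell}).
\]
Here $W_T\to W>0$, and $\Phi=1$ up to time $T$. Integrating by parts, we find that $\hat\rho-\rho$, $\hat\Lambda/(W_Te^{\rho T})-1$, and the $C^1[T,T+\ell+1]$ norm of $\hat F-K_T*\dot\Phi$ are all $O_\PP(\epsilon_T)$.

Let $v_{\theta'}$ be the deterministic function constructed like $\hat v_{\theta'}$, but from $(\rho,K_T*\dot\Phi)$. If $k_i+k_i*\psi_i=\psi_i$ and $|\psi_i(s)|\le Ce^{Cs}$ for $i=1,2$, then $|k_i(s)|\le Ce^{2Cs}$ by Gronwall's inequality, and
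\[
k_1-k_2=(\delta-k_1)*(\delta-k_2)*(\psi_1-\psi_2).
\]
On such functions, the map $\psi_i\mapsto k_i$ therefore has Lipschitz constant $e^{C\ell}$ in both $C^0[0,\ell]$ and $C^1[0,\ell]$. By (A2), $\psi$ is locally Lipschitz on $\R$, with $|\dot\psi(s)|\le Ce^{Cs}$. Hence, uniformly in $\theta'$,
\begin{equation}\label{eq:vhat}
\|\hat v_{\theta'}-v_{\theta'}\|_{BV}=O_\PP(\epsilon_T),\qquad\|v_{\theta'}\|_{BV}\le e^{C\ell},
\end{equation}
and, for constants $\chi_{\theta'}$,
\begin{equation}\label{eq:v}
v_{\theta'}=h_{\theta'}+\chi_{\theta'}\1_{[0,1]}+O(e^{C\ell-\ell^2})\quad\text{on }[0,\ell].
\end{equation}

\emph{Step 2: geometry of the candidates.} Put $u_{\theta'}=v_{\theta'}-h$, so that $\Lap u_{\theta'}(\rho)=0$. Near $\theta$, Lemma~\ref{lem:tangent} shows that the tail of $h_{\theta'}$ beyond $\ell$ has $L^1$ and $L^2$ norms $O(e^{-\beta\ell/2})$. It also gives $\Lap h_{\theta'}(\rho)=1+O(|\theta'-\theta|^{3/2})$. Thus $\chi_{\theta'}=O(|\theta'-\theta|^{3/2})+O(T^{-\infty})$, and
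\begin{equation}\label{eq:local}
\|u_{\theta'}-(\theta'-\theta)\cdot\eta\|_\rho\le C|\theta'-\theta|^{3/2}+O(T^{-\infty}).
\end{equation}
We claim that, on all of $\mathcal G$,
\begin{equation}\label{eq:sep}
\|u_{\theta'}\|_\rho\ge C^{-1}|\theta'-\theta|-O(T^{-\infty}).
\end{equation}
Near $\theta$ this follows from \eqref{eq:local}, because $\eta_c$ and $\eta_\gamma$ are linearly independent.

Elsewhere, let $s_0=\inf\{s:g(s)>0\}$ and $s_1=s_0+3$. The restriction of $h_{\theta'}$ to $[0,s_1]$ depends continuously on $(c',\gamma'-T)$, and not otherwise on $T$. By \eqref{eq:v} and compactness, it suffices to show that $h_{\theta'}-h=\chi\1_{[0,1]}$ on $(0,s_1)$ forces $\theta'=\theta$.

The left side is continuous at $1$, so $\chi=0$. Hence $b\psi(s-\varepsilon)=\sum_{j\ge1}(c'h)^{*j}(s)$ on $(0,s_1)$. By (A1) and (A2), both $\psi$ and the series are continuous, zero up to $s_0$, and positive afterwards. This forces $\varepsilon=0$. Convolving with $r'(\delta-c'h)*(\delta-ch)$ then gives $(c'-c)(\delta-h)*h=0$ on $(0,s_1)$. Since $\delta-h$ is invertible and $h$ is not zero on this interval, $c'=c$. This proves \eqref{eq:sep}.

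\emph{Step 3: removing the preliminary estimates.} Subtract from \eqref{eq:contrast} the term $\int_Je^{-\hat\rho t}(\lambda^2dt-2\lambda\,dN)$, which does not involve $\theta'$. With $E_{\theta'}=(\hat v_{\theta'}-h)*dN-\lambda_0$, what remains is
\[
Q(\theta')=\int_Je^{-\hat\rho t}E_{\theta'}^2\,dt-2\int_Je^{-\hat\rho t}E_{\theta'}\,dM.
\]
The integrands are not adapted, so we replace $(\hat\rho,\hat v_{\theta'})$ by $(\rho,v_{\theta'})$ pathwise. Summing over events shows that, for any $u$,
\[
\|e^{-\rho t}(u*dN)\|_{BV[0,T]}\le C\|u\|_{BV}\int_0^Te^{-\rho s}dN(s)=\|u\|_{BV}\,O_\PP(T).
\]
By \eqref{eq:vhat}, the replacement changes $e^{-\hat\rho t}E_{\theta'}$ by $O_\PP(\epsilon_T)$ in this norm. Also $\sup_J|M|=O_\PP(e^{\rho(T-\sqrt T)/2})$. Integration by parts bounds the change in the $dM$ integral by $O_\PP(e^{C\ell^2-\rho\sqrt T/2})$.

The same bound holds for the change in $e^{-\hat\rho t/2}E_{\theta'}$, uniformly on $J$. After the replacement, \eqref{eq:X} shows that the $L^2(J)$ norm of this function is $O_\PP(e^{C\ell})$, uniformly over the $O(T^2)$ grid points. The change in the quadratic term is therefore negligible too. Finally, the deterministic term in \eqref{eq:X} and the term $\lambda_0e^{-\rho t/2}$ are $O(e^{C\ell-\alpha\sqrt T})$ on $J$, so second moment bounds allow us to discard them. Thus
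\begin{equation}\label{eq:Q}
\max_{\theta'\in\mathcal G}\big|Q(\theta')-A(u_{\theta'})+2B(u_{\theta'})\big|=o_\PP(1).
\end{equation}

\emph{Step 4: minimisation.} Apply Lemma~\ref{lem:fluct} with $p$ large, Markov's inequality and a union bound. With probability tending to one,
\[
\big|A(u)-WT\|\phi_u\|_\rho^2\big|\le T^{0.51}\|u\|_\rho^2+T^{-1},\qquad|B(u)|\le T^{0.51}\|u\|_\rho+T^{-1},
\]
for every $u$ of the form $u_{\theta'}$ or $u_{\theta'}-(\theta'-\theta)\cdot\eta$ with $\theta'\in\mathcal G$. At the grid point nearest $\theta$, we have $Q=o_\PP(1)$. Comparing with this point and using \eqref{eq:phi} gives $\|u_{\hat\theta}\|_\rho=O_\PP(T^{-0.49})$. By \eqref{eq:sep}, $|\hat\theta-\theta|\le T^{-0.48}$ with probability tending to one.

On this neighbourhood the remainder in \eqref{eq:local} is $O(T^{-0.72})$. Hence, uniformly there, with $x=\sqrt T(\theta'-\theta)$,
\[
Q(\theta')=W\{x^\top\I x-2x^\top\tilde\Delta_T\}+o_\PP(1),\qquad\tilde\Delta_T=\frac{(B(\eta_c),B(\eta_\gamma))^\top}{W\sqrt T}.
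\]
Now $\Delta_T=T^{-1/2}\int_JX_\eta e^{-\rho t/2}y(t)^{-1}dM$. By Lenglart's inequality and Lemma~\ref{lem:growth}, replacing $y(t)$ by $y(\sqrt T)$ changes this by $o_\PP(1)$. Since $y(\sqrt T)\to W$, we get $\tilde\Delta_T=\Delta_T+o_\PP(1)$.

The mesh in $x$ tends to zero and $\I$ is positive definite, so the minimiser is $\I^{-1}\Delta_T+o_\PP(1)$. The remaining claims follow from $\log n\sim\rho T$, Theorem~\ref{thm:lower}(ii), and Le Cam's third lemma \cite[Chapter 6]{vdv}.
\end{proof}

\subsection{Variable susceptibility}
\label{sec:susc}

Under \eqref{eq:susc} the intensity jumps at the change, and the jump can be read off without estimating the kernel. Put $w=(\log n)^2/n$ and
\[
\hat\gamma\in\mathop{\mathrm{argmax}}_{t\in[T,T+1]}\Big|\log\frac{N(t,t+w]}{N(t-w,t]}\Big|,\qquad
\hat c=\frac{N(\hat\gamma+w,\ \hat\gamma+w+n^{-1/3}]}{N(\hat\gamma-w-n^{-1/3},\ \hat\gamma-w]}.
\]

\begin{proposition}[Polynomial rates]\label{prop:susc}
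Consider the setting of Section~\ref{sec:ident} with specification \eqref{eq:susc}, conditions (A1)--(A3), and $L\ge2$. Then
\[
\PP\big(|\hat\gamma-\gamma|\le(\log n)^2/n\big)\to1,\qquad\hat c-c=O_\PP\big(n^{-1/3}\sqrt{\log n}\big).
\]
\end{proposition}

\begin{proof}
The two specifications agree up to $\gamma$, so $ne^{-\rho T}\to W/\rho$. Gronwall's inequality for the mean gives $N(0,T+2]=O_\PP(n)$. Let $Z=g*dN$. On $[T-1,T+2]$, (A2) gives $Z+|\dot Z|=O_\PP(n)$, and (A1) gives $Z(t)\ge e^{-3\beta}Z(T-1)$. Hence $Z$ has exact order $n$ there, and $\log Z$ has Lipschitz constant $O_\PP(1)$.

By a time change, $N(0,t]=\Pi(0,\int_0^t\lambda]$ for a unit Poisson process $\Pi$. Apply Bernstein's inequality and a union bound over integer endpoints. With probability tending to one, $|\Pi(I)-|I||\le C(\sqrt{T|I|}+T)$ for all intervals $I\subset[0,e^{2\rho T}]$. Consequently, for $w\le v\le n^{-1/3}$ and $(t,t+v]\subset[T-1,T+2]$ lying on one side of $\gamma$,
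\[
N(t,t+v]=\kappa_jZ(t)\,v\,\big\{1+O_\PP\big(v+\sqrt{T/(nv)}\big)\big\}
\]
uniformly, where $\kappa_j$ is the productivity on that side. Taking $v=w$, the scan statistic is uniformly $o_\PP(1)$ for $|t-\gamma|>w$, and it tends to $|\log c|>0$ at $t=\gamma$. This proves the first claim. Taking $v=n^{-1/3}$ proves the second.
\end{proof}

\subsection{Discussion}

Take $g(s)=se^{-s}$, and let an intervention reduce the productivity from $4$ to $1$. Then $\rho=1$, $c=1/4$, and \eqref{eq:info} gives
\[
\phi(s)=\Big(\tfrac{16}{3}se^{-s},\ (1-2s)e^{-s}+3e^{-3s}\Big)^{\!\top},\qquad
\I\approx\begin{pmatrix}2.107&0.442\\0.442&2.191\end{pmatrix}.
\]
Evaluated at a million events, the asymptotic standard errors of $\hat c$ and $\hat\gamma$ under variable infectivity are both about $0.19$. Halving them requires $10^{24}$ events.

A longer follow-up does not change the order of the error. By Theorems~\ref{thm:lower}(i) and~\ref{thm:upper}, the rate $(\log n)^{-1/2}$ remains optimal whenever $(\log T)^2+2\le L=O(T)$. The transient after the change determines the ridge, but the position along the ridge is learned at a constant rate per unit time. This differs from the boundary-layer picture of \cite{kbp}, where the kernel is held fixed.

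\section{Conclusion}

Under variable infectivity, the mean intensity leaves the scale of $\kappa(t)-1$ undetermined. For a single change and an SEIR-type kernel, the mean response also leaves the change time undetermined. When the change interrupts exponential growth and Assumption~\ref{ass} holds, these two directions form a least favourable family, with the explicit information \eqref{eq:info}. The optimal rate is then logarithmic in the number of events, whereas variable susceptibility admits polynomial rates.

Several questions remain. We have not determined the constant when $L$ is comparable to $T$, or matched the lower bounds in subcritical regimes and for discontinuous kernels. Without (A3), secondary growing modes become visible and may sharpen the change time, although Theorem~\ref{thm:scale} still limits the scale. The onset of an explosive regime from a small population is a different asymptotic problem and is not treated here. Finally, the estimator uses exact event times and is tuned for the asymptotic argument. A practical version would need to handle binning and under-reporting.

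\end{document}
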